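\documentclass{article}
\usepackage{natbib,amssymb,amsthm,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{^\intercal}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{Bootstrap testing for thresholds at any degree of persistence:\\
uniform validity for every test statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

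\begin{abstract}
We study tests of a linear autoregression against a threshold autoregression when neither the persistence of the series nor the innovation density is known. The residual bootstrap of the supremum Lagrange Multiplier (supLM) statistic has been justified at a fixed stationary parameter, although it is needed most near non-stationarity. We show that the supLM statistic is not tight uniformly over the stationary region, and that the classical test has asymptotic size one. We then introduce a matched bootstrap, which permutes residuals and retains the series whose information matrix and two scores are close to those of the data. The data and the bootstrap series are asymptotically exchangeable in total variation, uniformly over all AR$(p)$ models with roots in the closed unit disc, all intercepts and all initial values. Hence the test has asymptotically exact level for every test statistic, including the supLM statistic with a data-driven order and delay. The innovations need only finite variance and finite Fisher information. At stationary parameters the matched supLM test loses no local power. It is consistent against fixed threshold alternatives, and we bound its critical value under alternatives of arbitrary persistence.
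\end{abstract}

\section{Introduction}\label{sec:intro}

Threshold autoregressive (TAR) models \citep{Ton90} are often fitted to very persistent series, such as interest rates, exchange rates and climate records. The first step of such an analysis is a test of linearity. Its classical theory, due to \citet{Cha90} and \citet{Han96}, keeps the null model fixed inside the stationary region.

\citet{GGR22} show how misleading this can be. In their simulations the asymptotic 5\% supLM test rejects a linear AR(1) model with coefficient $0.9$ in more than 40\% of samples of length 50. They propose a recursive residual bootstrap, which performs well close to non-stationarity and also when the order is selected by the AIC. Their validity theorem, however, concerns a fixed stationary parameter and a known order. It leaves open the question that motivates the method: can a threshold test have the right level whatever the persistence of the series?

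The results available for persistent series cover special configurations. \citet{Can01} allow a unit root but use a stationary threshold variable. \citet{Har07} construct a particular linearity test for the two cases I(0) and I(1). \citet{Cha20} take an exact unit root as the null hypothesis. \citet{Che26} test for a threshold in a nearly integrated variable that is independent of the errors, which excludes self-exciting models. The uniform theory of \citet{Mik07} and \citet{Hol23} concerns the coefficients of the linear model. Maximising a Monte Carlo $p$-value over the nuisance parameters \citep{Duf06} controls the level but is in general conservative.

There are two obstacles. First, near a unit root the estimation error in the coefficients does not wash out of the bootstrap distribution \citep{Bas91}. Second, as Proposition~\ref{prop:size} below shows, the supLM statistic can diverge along sequences of stationary null models. Uniform validity therefore cannot be obtained by showing that the statistic and its bootstrap version have the same weak limit.

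In this paper we avoid limit distributions altogether. We construct bootstrap series of full length that are, jointly with the data, asymptotically exchangeable in total variation (Theorem~\ref{thm:main}). The result is uniform over all non-explosive AR$(p)$ models, whether the roots are real or complex, simple or repeated, inside or on the unit circle. The innovation density is unknown. Any statistic can then be calibrated, however it was selected and whether or not it has a limit. For the supLM statistic this protection costs no local power at stationary parameters (Theorem~\ref{thm:local}), and the test remains able to reject at any persistence (Theorem~\ref{thm:detect}).

The construction belongs to the tradition of conditioning on a sufficient statistic. Its time series form is the method of constrained surrogate data \citep{The96,Sch98}, whose validity \citet{Cha97} studied for Gaussian processes. The closest work is the approximate co-sufficient sampling of \citet{Bar22}, from which we take the goal of approximate exchangeability and the use of a randomly perturbed estimator. That method, its extensions \citep{Zhu23,Xie25} and its Bayesian counterpart \citep{Bha25} require a parametric null model. Here the null model is semiparametric, and near the unit circle the information matrix stays random in the limit. We deal with both features by combining residual permutations with the score estimates of adaptive estimation \citep{Bic82,Kre87} and the quadratic likelihood expansions of \citet{Jeg95}.

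Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:boot} defines the bootstrap and states the main theorem. Section~\ref{sec:power} treats power and order selection. Section~\ref{sec:proof} contains the proofs, which use five lemmas collected in the Appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $I(\cdot)$ for the indicator function and $C$ for a constant that may change between occurrences. Matrix square roots are symmetric. The total variation distance is $d_{\rm TV}$, and $d_{\rm exch}(Y_0,\dots,Y_B)$ is the $d_{\rm TV}$ distance from the law of $(Y_0,\dots,Y_B)$ to the set of exchangeable laws. For sequences of laws, $P\lhd Q$ means that $P$ is contiguous to $Q$. Dependence on $n$ is usually suppressed.

\section{Preliminaries}\label{sec:pre}

We observe $\bX=(X_{1-p},\dots,X_n)$. Put $k=p+1$, $Z_t=(1,X_{t-1},\dots,X_{t-p})\tr$ and $V=\sum_{t=1}^nZ_tZ_t\tr$. The TAR$(p)$ model with delay $1\le d\le p$ is
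\begin{equation}\label{eq:TAR}
X_t=\bphi\tr Z_t+\bPsi\tr Z_t\,I(X_{t-d}\le r)+\eps_t,\qquad t=1,\dots,n,
\end{equation}
where $\bphi=(\phi_0,\dots,\phi_p)\tr$ and the $\eps_t$ are iid and independent of the initial vector $\bX_0=(X_{1-p},\dots,X_0)$. The null hypothesis is $H_0:\bPsi=\mathbf 0$. Let $\tilde\bphi$ be the least squares estimator under $H_0$, with residuals $\tilde\eps_t$ and $\tilde\sigma^2=(n-k)^{-1}\sum_t\tilde\eps_t^2$.

For $y\in\RR^n$ and $\cA\subset\{1,\dots,n\}$, the sum of squares explained by regressing $y_t$ on $Z_t$ over $\cA$ is
\[
Q_{\cA}(y)=\max_{\beta\in\RR^k}\sum_{t\in\cA}\{2y_t\beta\tr Z_t-(\beta\tr Z_t)^2\}.
\]
We omit the subscript for the whole sample. With $\cA_r=\{t:X_{t-d}\le r\}$, the supLM statistic is
\begin{equation}\label{eq:Tn}
T_n=\sup_{r\in[r_L,r_U]}\frac{Q_{\cA_r}(y)+Q_{\cA_r^c}(y)-Q(y)}{\tilde\sigma^2},
\qquad y_t=X_t-\theta\tr Z_t .
\end{equation}
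Its value does not depend on $\theta\in\RR^k$, and $T_n\le n-k$. The limits $r_L,r_U$ are the order statistics of $(X_{t-d})_{1\le t\le n}$ of ranks $\lceil n\tau_L\rceil$ and $\lceil n\tau_U\rceil$, where $0<\tau_L<1/2<\tau_U<1$.

For a fixed stationary null model, $T_n$ converges in law to the supremum $T_\infty$ of a chi-square process \citep{Cha90,Han96}. For Gaussian AR(1) models the law of $T_\infty$ is free of parameters, so the asymptotic test uses one fixed critical value. Its size over the stationary region tends to one.

\begin{proposition}\label{prop:size}
Let $p=d=1$ and let $X_t=\phi_1X_{t-1}+\eps_t$ be stationary, with standard Gaussian innovations. For every $x<\infty$,
\[
\lim_{n\to\infty}\ \sup_{|\phi_1|<1}P(T_n>x)=1 .
\]
\end{proposition}

Our null parameter space is larger than the stationary region. Fix any $c\ge0$, and let $\Omega_n$ be the set of all $(\bphi,\bX_0)\in\RR^k\times\RR^p$ such that every root of
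\[
\lambda^p-\phi_1\lambda^{p-1}-\dots-\phi_p
\]
has modulus at most $1+c/n$. The intercept and the initial values are unrestricted. By conditioning, the uniform results below extend to a random $\bX_0$ with any law, and in particular to all stationary AR$(p)$ processes.

\section{The bootstrap}\label{sec:boot}

The \emph{matched bootstrap} uses a number $m$ of frozen observations, a bandwidth $b$, a tolerance $\eta$, a number $L$ of trials and a number $B$ of bootstrap series. Put $N=n-m$ and $D=k(k+1)/2+2k$. All random draws below are independent of each other and of the data.

\begin{enumerate}
\item \emph{Perturb the fit.} Draw a standard Gaussian $\xi\in\RR^k$ and set
\[
\check\bphi=\tilde\bphi+\tilde\sigma V^{-1/2}\xi,\qquad e_t=X_t-\check\bphi\tr Z_t .
\]
\item \emph{Estimate the score.} With $\Lambda$ the standard logistic density, set
\begin{equation}\label{eq:shat}
\hat f(x)=\frac1{Nb}\sum_{t>m}\Lambda\Big(\frac{x-e_t}{b}\Big),\qquad
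\hat s=-\frac{\hat f'}{\hat f+b}.
\end{equation}
Let $\hat s_c=\hat s-N^{-1}\sum_{t>m}\hat s(e_t)$.
\item \emph{Permute.} Throughout, $\pi$ denotes a permutation of $\{1,\dots,n\}$ that fixes $1,\dots,m$. Define $\bX^\pi$, starting from $\bX_0$, by the recursion
\[
X_t^\pi=\check\bphi\tr Z_t^\pi+e_{\pi(t)},\qquad t=1,\dots,n .
\]
The identity permutation returns the data. Put
\[
V^\pi=\sum_{t=1}^nZ_t^\pi Z_t^{\pi\intercal},\quad
U_1^\pi=\sum_{t=1}^ne_{\pi(t)}Z_t^\pi,\quad
U_2^\pi=\sum_{t>m}\hat s_c(e_{\pi(t)})Z_t^\pi .
\]
\item \emph{Standardise.} Draw a uniform permutation $\pi_0$, set $G=V^{\pi_0}$, and define
\[
S(\bX^\pi)=\big(G^{-1/2}V^\pi G^{-1/2},\ G^{-1/2}U_1^\pi,\ G^{-1/2}U_2^\pi\big)\in\RR^D,
\]
where a symmetric matrix is identified with its upper triangle. Partition $\RR^D$ into cubic cells of side $\eta$, using a grid shifted by a uniform vector $\zeta\in[0,\eta)^D$. We say that $\bX^\pi$ \emph{matches} if $S(\bX^\pi)$ and $S(\bX)$ lie in the same cell.
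\item \emph{Select.} Draw $L$ uniform permutations. Let $\bX^{*1},\dots,\bX^{*B}$ be the first $B$ of the resulting series that match. If fewer than $B$ match, use the first $B$ series drawn.
\end{enumerate}

For a statistic $T$, meaning any measurable real function of the series, the $p$-value is
\[
p^*_T=\frac{\text{rank of $T(\bX)$ among }T(\bX),T(\bX^{*1}),\dots,T(\bX^{*B})}{B+1}.
\]
Ranks are counted from the largest value and ties are broken at random.

\subsection{Bootstrap asymptotic theory}\label{sec:theory}

\begin{assumption}\label{ass}
(i) The innovations have mean zero, variance $\sigma^2<\infty$ and an absolutely continuous density $f$, not depending on $n$, with $J=\int s^2f<\infty$, where $s=-f'/f$.
(ii) The tuning constants satisfy $m\to\infty$, $m\le n/2$, $b\to0$, $nb^6\to\infty$, $\eta\to0$ and $L\eta^D/B\to\infty$.
\end{assumption}

Part (ii) holds, for instance, with
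\begin{equation}\label{eq:tuning}
m=\lceil\log n\rceil,\qquad b=\eta=1/\log n,\qquad L=n,\qquad 1\le B\le\sqrt n .
\end{equation}

The next three propositions hold under $H_0$ and Assumption~\ref{ass}, along an arbitrary sequence of points of $\Omega_n$. They are therefore uniform over $\Omega_n$. Define
\[
\Gamma=E[V],\qquad z_t=\Gamma^{-1/2}Z_t,\qquad \cV=\sum_{t=1}^nz_tz_t\tr,\qquad \mu_i=\Gamma^{-1/2}U_i ,
\]
where $U_1,U_2$ are computed from the data. The matrix $\Gamma$ is nonsingular for $n>p$. Let $\bA$ be the $k\times k$ companion matrix, so that $Z_{t+1}=\bA Z_t+\bu\eps_t$ with $\bu=(0,1,0,\dots,0)\tr$. The first result controls the regressors without any classification of the roots.

\begin{proposition}\label{prop:design}
(i) For large $n$, $\sum_{j=0}^{n-1}\|\Gamma^{-1/2}\bA^j\bu\|^2\le C/n$ and $E\|z_t\|^2\le C/t$ for $1\le t\le n$.
(ii) $\max_{m<t\le n}\|z_t\|=o_p(1)$.
(iii) $\cV$, $\cV^{-1}$ and $\sum_tz_t\eps_t$ are $O_p(1)$, and $\tilde\sigma^2=\sigma^2+o_p(1)$.
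\end{proposition}

For $h\in\RR^k$, let $P_h$ be the law of $\bX$ when the coefficient vector is $\bphi$ for $t\le m$ and $\bphi+\Gamma^{-1/2}h$ for $t>m$. Thus $P_0$ is the true law. The matrix $\Gamma$ always refers to $P_0$. When we work under $P_h$, we set $\check\bphi=\bphi+\Gamma^{-1/2}h$ in Steps 1--4, so that $e_{m+1},\dots,e_n$ are iid with density $f$. Write $\bar s=N^{-1}\sum_{t>m}s(e_t)$.

\begin{proposition}\label{prop:LAQ}
For fixed $h$, the laws $P_h$ and $P_0$ are mutually contiguous. Under $P_h$ we have $\mu_2=O_p(1)$ and
\begin{equation}\label{eq:LAQ}
\log\frac{dP_0}{dP_h}=-h\tr\mu_2-\bar s\sum_{t>m}h\tr z_t-\frac J2\sum_{t>m}(h\tr z_t)^2+o_p(1).
\end{equation}
\end{proposition}

The term in $\bar s$ is not negligible and involves the unknown density. It causes no harm because $\bar s$ is the same for every permutation. To make this precise, define
\begin{align*}
\cO&=\big(\check\bphi,\ X_{1-p},\dots,X_m,\ \text{the ordered values of }e_{m+1},\dots,e_n,\ G,\ \zeta\big),\\
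W&=\big(\cO,\ \text{the cell containing }S(\bX)\big).
\end{align*}
The set of the $N!$ permuted series and the map $S$ are determined by $\cO$. The subset $\mathcal M(W)$ of matching series is determined by $W$. The next result says that $W$ is asymptotically sufficient and that matching series are plentiful.

\begin{proposition}\label{prop:suff}
(i) If $\bX^*$ is drawn uniformly from $\mathcal M(W)$, then the $d_{\rm TV}$ distance between the laws of $(\bX,W)$ and $(\bX^*,W)$ tends to zero.
(ii) The matching probability $\varpi=|\mathcal M(W)|/N!$ satisfies $\eta^D/\varpi=O_p(1)$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under $H_0$ and Assumption~\ref{ass},
\[
\sup_{\Omega_n}\ d_{\rm exch}\big(\bX,\bX^{*1},\dots,\bX^{*B}\big)\longrightarrow0 .
\]
Consequently, with the middle supremum taken over all statistics,
\[
\sup_{\Omega_n}\ \sup_T\ \sup_{0\le\alpha\le1}\
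\Big|P(p_T^*\le\alpha)-\frac{\lfloor\alpha(B+1)\rfloor}{B+1}\Big|\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
Take $T=T_n$, and let $\alpha(B+1)$ be an integer or $B\to\infty$. The rejection probability of the threshold test then tends to $\alpha$ along every sequence of null models. This includes the sequences behind Proposition~\ref{prop:size}, local-to-unity and moderately integrated roots, seasonal and repeated unit roots, and random walks with drift. The same bootstrap series calibrate tests against smooth transitions, several thresholds or structural breaks.
\end{remark}

\begin{remark}
The theorem is asymptotic and gives no rate. It is not claimed to be uniform in $f$, and fixed explosive roots are excluded. The choice (\ref{eq:tuning}) is made for the theory; finite sample tuning is not studied here. Nor do we claim that the ordinary residual bootstrap of $T_n$ has the wrong size.
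\end{remark}

\section{Performance of the test}\label{sec:power}

Exchangeability alone does not make a test useful, since identical copies of the data are exchangeable too. In Sections~\ref{sec:local} and~\ref{sec:fixed} we study the power of the matched supLM test under Assumption~\ref{ass}(i) and the tuning (\ref{eq:tuning}).

\subsection{Local power}\label{sec:local}

Consider a fixed stationary null model. We call it \emph{regular} if $E[\eps_t^4]<\infty$, the $\tau_L$ and $\tau_U$ quantiles of $X_t$ are unique, and the process $r\mapsto n^{-1/2}\sum_t\eps_tZ_tI(X_{t-d}\le r)$ is asymptotically equicontinuous on compact intervals. These are the usual ingredients of the convergence of $T_n$ to $T_\infty$. Equicontinuity is established by \citet{Cha90} for Gaussian innovations and by \citet{Han96} under mixing and moment conditions. Let $F_\infty$ be the distribution function of $T_\infty$. It is continuous, because $T_\infty^{1/2}$ is the supremum norm of a non-zero continuous centred Gaussian process \citep{Tsi75}.

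\begin{theorem}\label{thm:local}
Let $B\to\infty$. Under a regular stationary null model, and under any sequence of alternatives contiguous to it,
\[
p^*_{T_n}=1-F_\infty(T_n)+o_p(1).
\]
\end{theorem}

With probability tending to one, the matched test thus takes the same decision as the test that knows $F_\infty$, and hence as any consistent bootstrap of $T_n$. In particular it has the same limiting power against the local alternatives $\bPsi=n^{-1/2}\bPsi_0$ with the initial law of the null model. These are contiguous by Lemma~\ref{lem:LAQ} and Le Cam's first lemma.

\subsection{Fixed and persistent alternatives}\label{sec:fixed}

Let $M_n=\max_t\tilde\eps_t^2/\tilde\sigma^2$ be the largest squared standardised residual.

\begin{theorem}\label{thm:detect}
For each $n$, let $\{X_t\}$ be a strictly stationary solution of (\ref{eq:TAR}), whose parameters may depend on $n$. Suppose that $P(\max_{1-p\le t\le n}|X_t|\le n^{a_0})\to1$ for some $a_0$. Then
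\[
\max_{j\le B}T_n(\bX^{*j})=O_p(M_n\log^2n).
\]
Hence $P\{p^*_{T_n}=1/(B+1)\}\to1$ whenever $T_n/(M_n\log^2n)\to\infty$ in probability. This is the case for every fixed stationary ergodic TAR model with $\bPsi\ne\mathbf 0$, $E[X_t^4]<\infty$ and $\tau_L<P(X_t\le r)<\tau_U$.
\end{theorem}

The bound involves no mixing rate and no distance from non-stationarity. If $M_n=O_p(\log n)$, the order typical of Gaussian noise, the critical value is $O_p(\log^3n)$ at any persistence.

\subsection{The impact of order selection}

An autoregression of order less than $p$ is a point of $\Omega_n$ with some roots equal to zero. So $p$ need only be an upper bound for the order. Let $T$ be the statistic that selects an order and a delay from the series, by the AIC or any other rule, and then computes (\ref{eq:Tn}). Theorem~\ref{thm:main} applies to $T$ as it stands. The selection must be repeated on each bootstrap series, but it need not be consistent.

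\section{Proofs}\label{sec:proof}

\subsubsection*{Proof of Proposition~\ref{prop:size}}

Write $X_0=\xi_0(1-\phi_1^2)^{-1/2}$ with $\xi_0$ standard Gaussian, and condition on $\xi_0$. Fix a large $n$ and let $\phi_1\downarrow-1$. Almost surely $|X_0|\to\infty$ and $X_0\{\phi_1^t-(-1)^t\}\to0$, so that
\[
X_t-(-1)^tX_0\longrightarrow Y_t:=\sum_{i=1}^t(-1)^{t-i}\eps_i .
\]
The values $X_{t-1}$ separate into two clusters. The upper one is indexed by $\mathcal U=\{1\le t\le n:(-1)^{t-1}\xi_0>0\}$. List $\mathcal U$ as $t_1,t_2,\dots$ in increasing order of $Y_{t-1}$, and put $\Sigma_j=\eps_{t_1}+\dots+\eps_{t_j}$.

For $j\le\sqrt n$ the threshold $r=X_{t_j-1}$ eventually lies in $[r_L,r_U]$. On $\cA_r$ the regressor $(1+X_{t-1}/|X_0|)/2$ converges to the indicator of $\{t_1,\dots,t_j\}$. Hence $\liminf Q_{\cA_r}(\eps)\ge\Sigma_j^2/j$. Also $Q(\eps)$ converges to the squared projection of $\eps$ on the span of $1$ and $(-1)^t$, which is $\chi^2_2$, and $\tilde\sigma^2\le\sum_t\eps_t^2/(n-2)$. By Fatou's lemma it suffices to show that $\max_{j\le\sqrt n}\Sigma_j^2/j\to\infty$ in probability.

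Since $Y_{t+1}-Y_{t-1}=\eps_{t+1}-\eps_t$, the ordering $t_1,t_2,\dots$ is a function of the differences $(\eps_t-\eps_{t+1})_{t\in\mathcal U}$. These are independent of the sums $(\eps_t+\eps_{t+1})_{t\in\mathcal U}$. Given the differences, $\Sigma_j$ is therefore a fixed sequence plus a centred Gaussian random walk $\Sigma_j^\circ$ with step variance $1/2$. A shift cannot increase the centred Gaussian measure of a symmetric convex set \citep{And55}. So for every $K$,
\[
P\Big(\max_{j\le\sqrt n}\Sigma_j^2/j\le K\Big)\le P\Big(\max_{j\le\sqrt n}(\Sigma_j^\circ)^2/j\le K\Big),
\]
and the right side tends to zero by the law of the iterated logarithm. \qed

\subsubsection*{Proof of Proposition~\ref{prop:design}}

For $v\in\RR^k$ we have
\[
v\tr Z_t=a_v(t)+\sum_{j=1}^{t-1}g_v(j)\eps_{t-j},\qquad
a_v(t)=v\tr\bA^{t-1}Z_1,\quad g_v(j)=v\tr\bA^{j-1}\bu .
\]
The eigenvalues of $\bA$ are $1$ and the autoregressive roots, so Lemma~\ref{lem:rec} applies to $a_v$ and $g_v$. Put $\gamma_v(l)=\sum_{j\le l}g_v(j)^2$ and $\tau_v^2=\sigma^2\sum_{t\le n}\gamma_v(t-1)$. Then $v\tr\Gamma v=\sum_ta_v(t)^2+\tau_v^2$.

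\textbf{PART (i).} We have $\tau_v^2\ge\sigma^2(n/2)\gamma_v(\lfloor n/2\rfloor)$. The two parts of Lemma~\ref{lem:rec} give
\begin{equation}\label{eq:two}
\gamma_v(n)\le \frac Cn\,v\tr\Gamma v,\qquad a_v(t)^2\le\frac Ct\,v\tr\Gamma v ,
\end{equation}
the second bound being trivial for $t<2k$. Apply (\ref{eq:two}) to the columns of $\Gamma^{-1/2}$.

\textbf{PART (ii).} By (\ref{eq:two}), $\|Ez_t\|^2\le C/m$ for $t>m$. Each coordinate of $z_t-Ez_t$ is a linear combination of innovations whose squared coefficients sum to at most $C/n$. Split $\eps_t$ into a bounded centred part and a centred remainder of variance at most $\delta$. Use fourth moments for the first part and second moments for the other. For $x>0$ this gives
\[
\sum_tP(\|z_t-Ez_t\|>x)\le \frac{C_\delta}{nx^4}+\frac{C\delta}{x^2}.
\]
Let $n\to\infty$ and then $\delta\to0$.

\textbf{PART (iii).} We have $E\cV=I_k$ and $E\|\sum_tz_t\eps_t\|^2=k\sigma^2$. Once $\cV^{-1}=O_p(1)$ is known, $Q(\eps)=O_p(1)$ and the consistency of $\tilde\sigma^2$ follows. To bound $\cV^{-1}$ we use a small-ball argument over blocks, in the spirit of \citet{Sim18}.

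Let $\mathcal N(v)=(v\tr Vv)^{1/2}$ and fix $K\ge1$. Let $\mathcal E$ be the event that, for all $v$,
\[
\mathcal N(v)^2\le K^2v\tr\Gamma v\quad\text{and}\quad\sum_t\{v\tr Z_t-a_v(t)\}^2\le K^2\tau_v^2 .
\]
Each inequality compares a non-negative random quadratic form with its mean. Markov's inequality for the normalised traces gives $P(\mathcal E^c)\le2k/K^2$. Now let $v\tr\Gamma v=1$. If $\tau_v\le1/(4K)$, then on $\mathcal E$ we have $\mathcal N(v)\ge(1-\tau_v^2)^{1/2}-K\tau_v>1/2$.

Fix $v$ with $\tau_v>1/(4K)$. Take $q$ consecutive time blocks of length $l=\lfloor n/q\rfloor$. The reciprocal of the Fisher information is superadditive over independent summands \citep{Sta59}. Hence $\sum_jg_j\eps_j$ has Fisher information at most $J/\sum_jg_j^2$, and so its density is at most $\frac12(J/\sum_jg_j^2)^{1/2}$. Given the innovations before a block, each $t$ among the last $\lceil l/2\rceil$ times of the block therefore satisfies
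\[
(v\tr Z_t)^2\ge\gamma_v(\lfloor l/2\rfloor)/(4J)
\]
with probability at least $1/2$. With conditional probability at least $1/3$, a quarter or more of these times do so. By Lemma~\ref{lem:rec}(a), $\gamma_v(\lfloor l/2\rfloor)\ge C^{-1}q^{-2k}\gamma_v(n)$, and $n\sigma^2\gamma_v(n)\ge\tau_v^2$. Thus, for a constant $c_1>0$ and all large $n$,
\[
P\{\mathcal N(v)<2\delta_q\}\le(2/3)^q,\qquad \delta_q=c_1q^{-k-1/2}/K .
\]
In the norm $(v\tr\Gamma v)^{1/2}$, the set of these $v$ has a $\delta_q/K$-net with at most $(1+2K/\delta_q)^k$ points. On $\mathcal E$ the seminorm $\mathcal N$ is $K$-Lipschitz. It follows that
\[
P\big\{\lambda_{\min}(\cV)^{1/2}<\min(\delta_q,1/2)\big\}\le 2k/K^2+(1+2K/\delta_q)^k(2/3)^q .
\]
The right side is made arbitrarily small by choosing first $K$ and then $q$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:LAQ}}

\textit{Contiguity.} By Proposition~\ref{prop:design}, under $P_0$,
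\begin{equation}\label{eq:small}
\sum_t\|z_t\|^2=O_p(1),\qquad \max_{t>m}\|z_t\|=o_p(1).
\end{equation}
Under $P_h$, let $z_t^0$ be the normalised regressors that the same innovations would generate with $h=0$. Then $z_t-z_t^0=\sum_{m<i<t}\Gamma^{-1/2}\bA^{t-i-1}\bu\,h\tr z_i$. By Proposition~\ref{prop:design}(i) and the Cauchy--Schwarz inequality,
\[
\|z_t-z_t^0\|^2\le\frac{C\|h\|^2}{n}\sum_{i<t}\|z_i\|^2 .
\]
Gronwall's inequality gives $\sum_t\|z_t\|^2\le2\exp(2C\|h\|^2)\sum_t\|z_t^0\|^2$. So (\ref{eq:small}) holds under $P_h$ too. Lemma~\ref{lem:LAQ} now shows that the log-likelihood ratio is $O_p(1)$ under both laws, which is mutual contiguity. Under $P_h$ it also gives
\begin{equation}\label{eq:LAQ0}
\log\frac{dP_0}{dP_h}=-\sum_{t>m}s(e_t)h\tr z_t-\frac J2\sum_{t>m}(h\tr z_t)^2+o_p(1).
\end{equation}

\textit{The estimated score.} Put $\omega_t=\{N/(n-t+1)\}^{1/2}$. We have $\omega_t\le2$ for $t\le3n/4$ and $\sum_{t>m}\omega_t\le2N$. Under $P_0$, $\sum_tE\|z_t\|^2=k$ and $E\|z_t\|^2\le C/n$ for $t>3n/4$. Hence $\sum_{t>m}\omega_t\|z_t\|^2=O_p(1)$ under $P_0$, and by contiguity under $P_h$.

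Under $P_h$ the ranks of $e_{m+1},\dots,e_n$ form a uniform permutation, independent of their ordered values and of $X_1,\dots,X_m$. Given the latter quantities, $\hat s$ is a fixed function and $z_t$ depends only on the ranks before time $t$. Apply Lemma~\ref{lem:perm} to the numbers $\hat s(e_t)-s(e_t)$, whose mean square is $o_p(1)$ by Lemma~\ref{lem:score}. This yields
\[
\mu_2=\sum_{t>m}\{s(e_t)-\bar s\}z_t+o_p(1).
\]
Substitution in (\ref{eq:LAQ0}) proves (\ref{eq:LAQ}). Finally $\mu_2=O_p(1)$, since $\sum_{t>m}s(e_t)z_t$ is a martingale with $O_p(1)$ predictable variation, $\bar s=O_p(n^{-1/2})$ and $\sum_{t>m}z_t=O_p(n^{1/2})$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:suff}}

\textit{A reference law.} Let $H=\Gamma^{1/2}(\check\bphi-\bphi)$, and let $\PP$ be the true law of $(H,\bX,\pi_0,\zeta)$. Under $\PP$, given $\bX$, the vector $H$ is Gaussian with mean $\cV^{-1}\sum_tz_t(X_t-\bphi\tr Z_t)$ and covariance $\tilde\sigma^2\cV^{-1}$. Call its density $\kappa(\cdot\mid\bX)$. Let $\QQ$ be the law under which $H$ is standard Gaussian, $\bX$ given $H=h$ has law $P_h$, and $(\pi_0,\zeta)$ is drawn as before.

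Under $\QQ$, the rank vector $R$ of $e_{m+1},\dots,e_n$ is uniform and independent of $H$, of $X_1,\dots,X_m$ and of the ordered residuals. The matrix $G$ depends on $R$ only through $R\circ\pi_0$, which is independent of $R$. So $R$ is uniform given $\cO$, and
\begin{equation}\label{eq:unif}
\text{under $\QQ$, given $W$, the series $\bX$ is uniform on $\mathcal M(W)$.}
\end{equation}

Next we show $\PP\lhd\QQ$. Let $\QQ(\mathcal E_n)\to0$, and let $\mathcal E_n^h$ be the section of $\mathcal E_n$ at $H=h$. Every subsequence has a further subsequence along which $P_h(\mathcal E_n^h)\to0$ for almost every $h$. Along it, $P_0(\mathcal E_n^h)\to0$ for almost every $h$, by Proposition~\ref{prop:LAQ}. Now
\[
\PP(\mathcal E_n)\le\PP(\|H\|>K)+\PP\Big\{\sup_h\kappa(h\mid\bX)>K\Big\}+K\int_{\|h\|\le K}P_0(\mathcal E_n^h)\,dh .
\]
The integral tends to zero. The other two terms are small for large $K$, by Proposition~\ref{prop:design}(iii). Hence $\PP(\mathcal E_n)\to0$.

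\textit{Tightness.} Put $\mathcal K=\Gamma^{-1/2}G^{1/2}$. Under $\QQ$ we have $\tilde\sigma^2=\sigma^2+o_p(1)$, and
\begin{equation}\label{eq:tight}
H,\quad \cV,\quad\cV^{-1},\quad\mu_1,\quad\mu_2,\quad\sqrt n\,\bar s,\quad\mathcal K,\quad\mathcal K^{-1}\quad\text{are }O_p(1).
\end{equation}
By dominated convergence it is enough to check this under each $P_h$. There it follows from Propositions~\ref{prop:design} and~\ref{prop:LAQ}, because $\mu_1=\sum_tz_t(X_t-\bphi\tr Z_t)-\cV h$ and $\mathcal K\mathcal K\tr=\Gamma^{-1/2}G\Gamma^{-1/2}$ has the same law as $\cV$.

\textbf{PART (i).} Let $\rho=d\PP/d\QQ$, with $\rho=\infty$ on the singular part. The difference between $H$ and the mean of $\kappa(\cdot\mid\bX)$ is $-\cV^{-1}\mu_1$. Let $\cV_m=\sum_{t\le m}z_tz_t\tr$, and let $\iota$ be the first column of $n^{-1/2}\Gamma^{1/2}$. As the first coordinate of $Z_t$ is one, $\|\iota\|=1$ and $\sum_{t>m}z_t=\sqrt n(\cV-\cV_m)\iota$. So (\ref{eq:LAQ}) and (\ref{eq:tight}) give, under $\QQ$,
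\begin{align*}
\rho=\frac{(\det\cV)^{1/2}}{\sigma^k}\exp\Big\{&\frac{\|H\|^2}2-\frac{\mu_1\tr\cV^{-1}\mu_1}{2\sigma^2}-H\tr\mu_2\\
&-\sqrt n\,\bar s\,H\tr(\cV-\cV_m)\iota-\frac J2H\tr(\cV-\cV_m)H\Big\}+o_p(1).
\end{align*}
Here $H$, $\bar s$, $\cV_m$ and $\mathcal K$ are functions of $\cO$. If $S(\bX)=(S_1,S_2,S_3)$, then
\[
(\cV,\mu_1,\mu_2)=(\mathcal KS_1\mathcal K\tr,\ \mathcal KS_2,\ \mathcal KS_3).
\]
Replacing $S(\bX)$ by the centre of its cell changes this triple by $O_p(\eta)=o_p(1)$. Let $\rho_0(W)$ be the leading expression for $\rho$ after this replacement, or zero if the new matrix is not positive definite. By (\ref{eq:tight}) and uniform continuity on compact sets, $\rho-\rho_0(W)\to0$ in $\QQ$-probability.

For a constant $K$, let $\nu_K$ be the measure with density $\min\{\rho_0(W),K\}$ with respect to $\QQ$. In the total variation norm $\|\cdot\|_1$,
\[
\|\PP-\nu_K\|_1\le\PP(\rho>K)+E_\QQ\big|\min(\rho,K)-\min(\rho_0,K)\big| .
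\]
The last term tends to zero. Since $\QQ(\rho>K)\le1/K$, contiguity gives $\lim_{K\to\infty}\limsup_n\PP(\rho>K)=0$.

Now regard these measures as laws of $(\bX,W)$. Let $\mathcal R$ be the Markov kernel that keeps $W$ and redraws $\bX$ uniformly from $\mathcal M(W)$. The density of $\nu_K$ depends only on $W$, so $\nu_K\mathcal R=\nu_K$ by (\ref{eq:unif}). Therefore $\|\PP-\PP\mathcal R\|_1\le2\|\PP-\nu_K\|_1$. Let $n\to\infty$ and then $K\to\infty$.

\textbf{PART (ii).} Under $\QQ$, $\varpi$ is the conditional probability, given $\cO$, of the cell that occurs. For $\eta\le1$, at most $\{(2K+2)/\eta\}^D$ cells meet the ball of radius $K$. Hence
\[
\QQ(\varpi\le\delta\eta^D)\le\QQ(\|S(\bX)\|>K)+\delta(2K+2)^D .
\]
By (\ref{eq:tight}), $S(\bX)=O_p(1)$. So $\eta^D/\varpi=O_p(1)$ under $\QQ$, and by contiguity under $\PP$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

Take any sequence of points of $\Omega_n$. Given $(\bX,W)$, the number of matches in Step 5 is binomial with mean $L\varpi$. By Proposition~\ref{prop:suff}(ii), $L\varpi/B\to\infty$ in probability. With probability tending to one, the output therefore coincides with that of the sampler that continues until it has $B$ matches.

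Given $(\bX,W)$, that sampler returns $B$ independent uniform draws from $\mathcal M(W)$. By Proposition~\ref{prop:suff}(i), replacing $\bX$ by one more such draw changes the joint law of the $B+1$ series by $o(1)$ in total variation, whatever $B$ is. After this replacement the series are iid given $W$, hence exchangeable. For exchangeable series and any $T$, the rank defining $p_T^*$ is uniform on $\{1,\dots,B+1\}$. Both assertions follow, since the sequence was arbitrary. \qed

\subsubsection*{Proof of Theorem~\ref{thm:local}}

We use the laws $\PP$ and $\QQ$ above, mixed over the stationary law of $\bX_0$. By dominated convergence $\PP\lhd\QQ$ still holds, and the law of $\bX$ under $\QQ$ is contiguous to its true law. It suffices to prove that
\begin{equation}\label{eq:goal}
\sup_x|\QQ(T_n\le x\mid W)-F_\infty(x)|\to0\quad\text{in $\QQ$-probability}.
\end{equation}
Indeed, by (\ref{eq:unif}) this conditional law is the law of $T_n(\bX^*)$ given $W$. The convergence transfers to $\PP$. As $B\to\infty$ and $B$ matches are found with probability tending to one, the theorem follows under the null model, and then under contiguous alternatives.

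\textit{Reduction to finitely many thresholds.} Let $w_r(Z_t)$ be the residual of the population regression of $Z_tI(X_{t-d}\le r)$ on $Z_t$ under the stationary law. For a finite set of thresholds, stack the $w_r$ into a vector $w$ and put
\[
Y=n^{-1/2}\sum_t(X_t-\bphi\tr Z_t)\,w(Z_t).
\]
The function $w$ has linear growth, is continuous almost everywhere, and satisfies $E[w(Z_t)Z_t\tr]=0$. By regularity and the uniform ergodic theorem, for each $\delta>0$ the thresholds can be chosen so that $\limsup_n\PP(|T_n-g(Y)|>\delta)<\delta$, where $g$ is a maximum of finitely many quadratic forms. By contiguity they can be chosen so that this also holds under $\QQ$. Under $\PP$, $Y$ converges in law to $\mathcal L=N(0,\sigma^2E[ww\tr])$. So (\ref{eq:goal}) follows if the conditional law of $Y$ given $W$ converges to $\mathcal L$ in $\QQ$-probability. As $W$ determines $\bX_0$ and $H$, we may fix both and work under $P_h$. Then $\Gamma/n$ has a positive definite limit and $\check\bphi-\bphi=O(n^{-1/2})$.

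\textit{Decoupling from the ordered residuals.} We use a rank coupling of the kind introduced by \citet{Haj61}. Draw a fresh sample of size $N$ from $f$, and arrange it as $e^\dagger_{m+1},\dots,e^\dagger_n$ with the same ranks as $e_{m+1},\dots,e_n$. Extend it to $t\le m$ by independent draws. Then $\{e^\dagger_t\}$ is iid and independent of $\cO$. The mean $E|e_t-e^\dagger_t|$ is the expected $L^1$ distance between two independent empirical distribution functions, which is $O(n^{-1/2})$. Interpolating with the fourth moment gives $E|e_t-e^\dagger_t|^2=O(n^{-1/3})$.

Let $Z^\dagger_t$ be the stationary regressors generated by $\bphi$ and $\{e^\dagger_t\}$. Put $l=\lceil\log^2n\rceil$ and $\bar Z_t=E[Z^\dagger_t\mid e^\dagger_{t-1},\dots,e^\dagger_{t-l}]$. Let $\bar w_t$ be the residual of the population regression of $E[w(Z^\dagger_t)\mid e^\dagger_{t-1},\dots,e^\dagger_{t-l}]$ on $\bar Z_t$. The autoregression is stable, so for some $\varrho<1$ and all $t>m$,
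\[
E\|Z_t-Z^\dagger_t\|^2+E\|Z_t-\bar Z_t\|^2\le C(n^{-1/3}+\varrho^{t-m}).
\]
In particular $V/n=E[Z^\dagger_tZ_t^{\dagger\intercal}]+O_p(n^{-1/6})$. By the properties of $w$ and martingale convergence, $E\|w(Z_t)-\bar w_t\|^2$ is bounded and tends to zero uniformly in $t\ge m+l$. Consequently $n^{-1}\sum_tw(Z_t)Z_t\tr=o_p(1)$.

Let $\psi_1(x)=x$ and $\psi_2=\hat s$. These functions are determined by $\cO$. By Lemma~\ref{lem:score} they are $2b^{-2}$-Lipschitz, and $|\psi_2|\le b^{-1}$. Define
\[
Y^\dagger=n^{-1/2}\sum_{t>m}e^\dagger_t\bar w_t,\qquad
U_i^\dagger=n^{-1/2}\sum_{t>m}\Big\{\psi_i(e^\dagger_t)-\int\psi_if\Big\}(\bar Z_t-E\bar Z_t).
\]
Apply Lemma~\ref{lem:perm}, conditionally on $\cO$, the ordered new sample and $(e^\dagger_t)_{t\le m}$. Use it once to replace $e_t$ by $e^\dagger_t$ and once to replace $Z_t$ by $\bar Z_t$. This gives
\[
n^{-1/2}\sum_{t>m}\Big\{\psi_i(e_t)-\frac1N\sum_{j>m}\psi_i(e_j)\Big\}Z_t=U_i^\dagger+O_p(b^{-2}n^{-1/6}),
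\]
since the change from sample to population centring costs only $O_p(b^{-1}n^{-1/2})$. For $i=2$ the left side is $n^{-1/2}U_2$. For $i=1$ it differs from $n^{-1/2}U_1$ by a function of $\cO$ plus $O_p(n^{-1/6})$, because the mean residual is a function of $\cO$ of order $n^{-1/2}$. Hence, for some function $S_0$ of $\cO$,
\begin{equation}\label{eq:Sapprox}
S(\bX)=S_0+\big(0,\ (G/n)^{-1/2}U_1^\dagger,\ (G/n)^{-1/2}U_2^\dagger\big)+o_p(\eta).
\end{equation}
In the same way $Y=Y^\dagger+o_p(1)$. Here the terms $t\le m$ are negligible. So are the centring terms and the contribution of $X_t-\bphi\tr Z_t-e_t=h\tr z_t$, because $n^{-1}\sum_tw(Z_t)Z_t\tr=o_p(1)$ and $Z_t$ contains a constant.

\textit{Gaussian coupling.} Given $\cO$, the summands of $(Y^\dagger,U_1^\dagger,U_2^\dagger)$ are stationary $l$-dependent martingale differences, with third absolute moments $O(b^{-3}n^{-3/2})$. Those of $Y^\dagger$ are exactly uncorrelated with those of $U_i^\dagger$, since $E[\bar w_t\bar Z_t\tr]=0$. Form blocks of length $\lfloor\sqrt n\rfloor$ separated by gaps of length $l$. The terms outside the blocks have total variance $O(b^{-2}ln^{-1/2})=o(\eta^2)$. The block sums are independent, and by Burkholder's inequality their third absolute moments add up to $\beta_n=O(b^{-3}n^{-1/4})$.

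Yurinskii's coupling \citep[Chapter 10]{Pol02} states that such a sum can be coupled with a centred Gaussian vector of the same covariance, so that the probability of a distance above $3\delta$ tends to zero with $\beta_n/\delta^3$. Take $\delta=n^{-1/20}$. We obtain $(Y^\circ,U_1^\circ,U_2^\circ)$, Gaussian given $\cO$ and within $o_p(\eta)$ of $(Y^\dagger,U_1^\dagger,U_2^\dagger)$. The conditional covariance of $Y^\circ$ is non-random and its cross-covariances vanish. So $Y^\circ$ is independent of $(\cO,U_1^\circ,U_2^\circ)$, and its law converges to $\mathcal L$.

Let $S^\circ$ be the main term of (\ref{eq:Sapprox}) with $U_i^\circ$ in place of $U_i^\dagger$. Then $S(\bX)-S^\circ=o_p(\eta)$. The position of $S(\bX)$ within its cell is uniform, thanks to the shift $\zeta$. Therefore $W$ equals $W^\circ=(\cO,\text{cell of }S^\circ)$ with probability tending to one. Since $Y-Y^\circ=o_p(1)$ and $Y^\circ$ is independent of $W^\circ$, every bounded Lipschitz function $\varphi$ satisfies
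\[
E\big|E[\varphi(Y)\mid W]-E\varphi(Y^\circ)\big|=\sup_{|\chi|\le1}E\big[\{\varphi(Y)-E\varphi(Y^\circ)\}\chi(W)\big]\longrightarrow0 .
\]
This is the required convergence. \qed

\subsubsection*{Proof of Theorem~\ref{thm:detect}}

Call a non-negative random sequence \emph{polynomial} if it is bounded by $n^{O_p(1)}$.

\textit{The residuals are well separated.} The conditional density of $X_t$ given the past is bounded, so Lemma~\ref{lem:count} applies to the data. Write $V_j=\sum_{t\le j}Z_tZ_t\tr$. With probability tending to one, $\tilde\sigma$ and all eigenvalues of $V_j$, $n/2\le j\le n+1$, lie in $[n^{-C},n^C]$, and the values $X_0,\dots,X_n$ are at least $n^{-3}$ apart. Given the data, $e_t-e_j$ is Gaussian with standard deviation $\tilde\sigma\|V^{-1/2}(Z_t-Z_j)\|$. By a union bound, $1/\min_{t\ne j}|e_t-e_j|$ is polynomial. Moreover $e_{\max}=\max_t|e_t|$ satisfies $e_{\max}\le\max_t|\tilde\eps_t|+\tilde\sigma\|\xi\|$. So $e_{\max}$ is polynomial and
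\begin{equation}\label{eq:emax}
e_{\max}^2/\tilde\sigma^2=O_p(M_n).
\end{equation}

\textit{The permuted series grow polynomially.} Put $\lambda_j=Z_{j+1}\tr V_j^{-1}Z_{j+1}$. Dropping the first $n-j$ terms of $V_n$ and using stationarity shows that $P(\lambda_n>x)\le P(\lambda_j>x)$. On the other hand, with probability tending to one,
\[
\prod_{n/2\le j\le n}(1+\lambda_j)=\frac{\det V_{n+1}}{\det V_{\lceil n/2\rceil}}\le n^C .
\]
On this event at most $2Cn/K$ of these $\lambda_j$ exceed $K\log n/n$, for large $n$. Averaging over $j$ gives $\lambda_n=O_p(\log n/n)$.

Let $\check\bA$ be the companion matrix of $\check\bphi$, so that $v\tr Z_{t+1}=v\tr\check\bA Z_t+(v\tr\bu)e_t$. The squared sine of the angle between the vector $e$ and the span of the regressors is $\{1+\|\xi\|^2/(n-k)\}^{-1}$. The vector $(v\tr\check\bA Z_t)_t$ lies in that span. Hence, for all $v$,
\[
\frac{v\tr\check\bA V\check\bA\tr v}{1+\|\xi\|^2/(n-k)}\le\sum_{t=1}^n(v\tr Z_{t+1})^2\le(1+\lambda_n)\,v\tr Vv .
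\]
Iterating shows that $\max_{j\le n}\|\check\bA^j\|$ is polynomial. So is $\max_{\pi,t}|X_t^\pi|$.

\textit{A tail bound.} Condition on the data and on $\xi$. Outside an event of arbitrarily small probability there is a constant $a$ such that $\|\xi\|\le a$, the residuals are more than $n^{-a}$ apart, and all $|e_t|$ and $|X_t^\pi|$ are at most $n^a$. Let $\pi$ be uniform and put $y_t=e_{\pi(t)}$. For $t>m$, given the past, $y_t$ is uniform on $n-t+1$ remaining values. So Lemma~\ref{lem:count} applies to $\bX^\pi$. We claim that with probability $1-O(n^{-2})$, for the series $\bX^\pi$,
\begin{equation}\label{eq:Qbound}
Q_\cA(y)\le Ce_{\max}^2\log^2n
\end{equation}
for the whole sample and for all $\cA=\cA_r$ or $\cA_r^c$ with $r\in[r_L,r_U]$.

By Lemma~\ref{lem:count}, an interval of length $n^{-C}$ contains at most $C\log n$ of the values $X^\pi_{t-d}$. Each such $\cA$ thus has at least a fixed fraction of the $n$ indices. The maximising $\beta$ satisfies $\sum_{t\in\cA}(\beta\tr Z_t^\pi)^2\le\sum_te_t^2$, so $\|\beta\|\le n^C$ by the same lemma. Remove the indices $t\le m$ from $\cA$, and move $r$ to a grid of mesh $n^{-C}$ in the direction that shrinks $\cA$. This removes $O(\log n)$ terms, each at most $e_{\max}^2$. Rounding $\beta$ to a grid of polynomially small mesh costs at most a further $e_{\max}^2$. It remains to bound $\sum_{t>m}(2y_tu_t-u_t^2)$ for at most $n^C$ predictable sequences $u_t$.

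Let $\bar y_t$ be the conditional mean of $y_t$ given the past. Then
\[
2y_tu_t-u_t^2\le2\bar y_t^2+\{2(y_t-\bar y_t)u_t-u_t^2/2\}.
\]
By Hoeffding's lemma, the exponential of $1/(4e_{\max}^2)$ times the partial sums of the terms in braces is a supermartingale. Their total therefore exceeds $4e_{\max}^2x$ with probability at most $\exp(-x)$. We take $x=C\log n$.

Next, $\bar y_t$ is the mean of $n-t+1$ values sampled without replacement from a population with mean $\bar e=N^{-1}\sum_{t>m}e_t$. By the inequality of \citet{Hoe63}, with probability $1-O(n^{-2})$ we have $(\bar y_t-\bar e)^2\le Ce_{\max}^2\log n/(n-t+1)$ for all $t$. Finally $N|\bar e|\le\sqrt n\,\tilde\sigma\|\xi\|+me_{\max}$ and $(n-k)\tilde\sigma^2\le ne_{\max}^2$, so $N\bar e^2\le Ce_{\max}^2$. Summing over $t$ proves (\ref{eq:Qbound}).

The residual sum of squares of $\bX^\pi$ is $\sum_te_t^2-Q(y)\ge(n-k)\tilde\sigma^2-Q(y)$. If the bound in (\ref{eq:Qbound}) is at most $(n-k)\tilde\sigma^2/2$, then (\ref{eq:Tn}) gives $T_n(\bX^\pi)\le Ce_{\max}^2\log^2n/\tilde\sigma^2$. Otherwise this follows from $T_n\le n-k$. A union bound over the $L=n$ trials, together with (\ref{eq:emax}), proves the first assertion.

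\textit{Fixed alternatives.} The vector $(X_{t-1},\dots,X_{t-p})$ has a density and both regimes have positive probability. So $\bPsi\tr Z_tI(X_{t-d}\le r)$ is not almost surely linear in $Z_t$. By the ergodic theorem $r$ eventually lies in $[r_L,r_U]$ and $T_n/n$ is bounded away from zero. Since $E[X_t^4]<\infty$, we have $M_n=o_p(\sqrt n)$. \qed

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:rec}
Let $g(t)=v\tr\bA^{t-1}w$, where $\bA$ is a real $k\times k$ matrix of spectral radius at most $1+c/n$. There is $C=C(k,c)$ such that, for $2k\le l\le n$,
\[
\text{(a)}\ \ \sum_{t\le n}g(t)^2\le C\Big(\frac nl\Big)^{2k}\sum_{t\le l}g(t)^2,
\qquad
\text{(b)}\ \ g(l)^2\le\frac Cl\sum_{t\le l}g(t)^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues. Then $|\lambda_q|^j\le\exp(c)$ for $j\le n$.

(a) Put $j=\lfloor l/k\rfloor$ and fix $1\le t\le j$. Define $y_i^{(0)}=g(t+ij)$ and $y_i^{(q)}=y_{i+1}^{(q-1)}-\lambda_q^jy_i^{(q-1)}$. The Cayley--Hamilton theorem for $\bA^j$ gives $y^{(k)}=0$. Also $|y_0^{(q)}|\le C\max_{i<k}|y_i^{(0)}|$ for $q<k$, and
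\[
y_i^{(q-1)}=\lambda_q^{ij}y_0^{(q-1)}+\sum_{i'<i}\lambda_q^{(i-1-i')j}y_{i'}^{(q)} .
\]
By downward induction on $q$, $|y_i^{(0)}|\le C(1+i)^{k-1}\max_{i'<k}|y_{i'}^{(0)}|$ whenever $ij\le n$. Square, and sum over $i$ and $t$.

(b) The Cayley--Hamilton theorem for $\bA^j$ gives $g(l)^2\le C\sum_{i=1}^kg(l-ij)^2$ for $1\le j\le(l-1)/k$. Average over these values of $j$, of which there are at least $l/(2k)$.
\end{proof}

The next expansion is standard \citep[see][]{Jeg95}. We include a proof of the form that we need.

\begin{lemma}\label{lem:LAQ}
Let $f$ satisfy Assumption~\ref{ass}(i). Let $e_t$ be adapted to a filtration, independent of the past, and have density $f$. Let $u_t$ be predictable, with $\max_t|u_t|=o_p(1)$ and $\sum_tu_t^2=O_p(1)$. Then
\[
\sum_t\log\frac{f(e_t-u_t)}{f(e_t)}=\sum_tu_ts(e_t)-\frac J2\sum_tu_t^2+o_p(1)=O_p(1).
\]
\end{lemma}

\begin{proof}
By stopping we may assume $|u_t|\le\delta_n\to0$ and $\sum_tu_t^2\le K$. Put $y_t=\{f(e_t-u_t)/f(e_t)\}^{1/2}-1$. Finite Fisher information makes translates of $\sqrt f$ differentiable in $L^2$, and $\int sf=0$. With $E_{t-1}$ denoting conditional expectation, we have uniformly
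\[
E_{t-1}\{y_t-u_ts(e_t)/2\}^2=o(u_t^2),\qquad E_{t-1}y_t=-Ju_t^2/8+o(u_t^2).
\]
Truncating $s$ shows that $\sum_tu_t^2\{s(e_t)^2-J\}$ and $\max_t|u_ts(e_t)|$ are $o_p(1)$. Therefore
\[
\sum_ty_t=\frac12\sum_tu_ts(e_t)-\frac J8\sum_tu_t^2+o_p(1),\qquad\sum_ty_t^2=\frac J4\sum_tu_t^2+o_p(1),
\]
and $\max_t|y_t|=o_p(1)$. Now use $2\log(1+y)=2y-y^2+o(y^2)$. The martingale $\sum_tu_ts(e_t)$ has variance at most $JK$.
\end{proof}

\begin{lemma}\label{lem:perm}
Let $a_1,\dots,a_N$ be $\mathcal G$-measurable with mean $\bar a$, and let $R$ be a uniform permutation independent of $\mathcal G$. Let the vector $y_i$ be measurable with respect to $\mathcal G_{i-1}=\mathcal G\vee\sigma(R_1,\dots,R_{i-1})$. Suppose that, for positive constants $\alpha_N,\beta_N$,
\[
\frac1N\sum_i(a_i-\bar a)^2=O_p(\alpha_N^2),\qquad
\sum_i\Big(\frac N{N-i+1}\Big)^{1/2}\|y_i\|^2=O_p(\beta_N^2).
\]
Then $\sum_i(a_{R_i}-\bar a)y_i=O_p(\alpha_N\beta_N)$.
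\end{lemma}

\begin{proof}
Take $\bar a=0$. Put $\alpha^2=N^{-1}\sum_ia_i^2$, $\omega_i=\{N/(N-i+1)\}^{1/2}$ and $A_i=E[a_{R_i}\mid\mathcal G_{i-1}]$. The sequence $E[a_{R_i}^2\mid\mathcal G_{i-1}]=E[a_{R_N}^2\mid\mathcal G_{i-1}]$ is a non-negative martingale started at $\alpha^2$, so its maximum is $O_p(\alpha_N^2)$. The martingale $\sum_i(a_{R_i}-A_i)y_i$ thus has predictable variation $O_p(\alpha_N^2\beta_N^2)$. By Lenglart's inequality it is $O_p(\alpha_N\beta_N)$.

As $A_i$ is the mean of a simple random sample of size $N-i+1$, we have $E[A_i^2\mid\mathcal G]\le\alpha^2/(N-i+1)$. Hence $E[\sum_iA_i^2/\omega_i\mid\mathcal G]\le2\alpha^2$. By the Cauchy--Schwarz inequality $\sum_iA_iy_i=O_p(\alpha_N\beta_N)$ as well.
\end{proof}

The following is a version of the consistency lemma of \citet{Bic82} for the estimator (\ref{eq:shat}).

\begin{lemma}\label{lem:score}
We have $|\hat s|\le b^{-1}$ and $|\hat s'|\le2b^{-2}$. If $e_{m+1},\dots,e_n$ are iid with density $f$ and Assumption~\ref{ass} holds, then $N^{-1}\sum_{t>m}\{\hat s(e_t)-s(e_t)\}^2=o_p(1)$.
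\end{lemma}

\begin{proof}
The bounds follow from $|\Lambda'|\le\Lambda$ and $|\Lambda''|\le\Lambda$. Let $f_b=E\hat f$ and $s_b=-f_b'/(f_b+b)$, so that $|s_b|\le b^{-1}$. Integration by parts and the uniform $n^{-1/2}$ rate of the empirical distribution function give $\sup|\hat f-f_b|=O_p(n^{-1/2}b^{-1})$ and $\sup|\hat f'-f_b'|=O_p(n^{-1/2}b^{-2})$. Hence $\sup|\hat s-s_b|=O_p(n^{-1/2}b^{-3})=o_p(1)$. By Markov's inequality it remains to show that $s_bg\to sg$ in $L^2(\RR)$, where $g=\sqrt f$.

Convolution does not increase Fisher information, so $\int s_b^2f_b\le J=\int s^2g^2$. Also $s_b\sqrt{f_b}\to sg$ almost everywhere on $\{f>0\}$. These two facts imply $s_b\sqrt{f_b}\to sg$ in $L^2$. Since $|s_b|\le b^{-1}$, it is enough to prove that $\sqrt{f_b}-g=o(b)$ in $L^2$.

The function $g$ has a derivative in $L^2$. By dominated convergence,
\[
\iint\{g(x-by)-g(x)+byg'(x)\}^2\Lambda(y)\,dy\,dx=o(b^2).
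\]
Now $\sqrt{f_b(x)}$ is the $L^2(\Lambda)$ norm of $y\mapsto g(x-by)$. So $\sqrt{f_b}$ is within $o(b)$ in $L^2$ of $(g^2+b^2\nu g'^2)^{1/2}$, where $\nu=\int y^2\Lambda$. Finally $b^{-1}\{(g^2+b^2\nu g'^2)^{1/2}-g\}$ is bounded by $\sqrt\nu|g'|$. It tends to zero almost everywhere, because $g'=0$ almost everywhere on $\{g=0\}$.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $a\ge1$. Let $x_{1-p},\dots,x_n$ be random variables. Suppose that for $t>\lceil\log n\rceil$, given the earlier values, $x_t$ falls in any interval of length $n^{-a}$ with probability at most $1/(n-t+1)$. There is $C=C(a,p)$ such that, for large $n$, the following holds outside an event of probability $n^{-2}$. If $\max_t|x_t|\le n^a$, then for every unit vector $v\in\RR^{p+2}$, at most $C\log n$ indices $1\le t\le n$ satisfy $|(1,x_t,\dots,x_{t-p})v|\le n^{-C}$.
\end{lemma}

\begin{proof}
Fix a unit vector $v=(v_*,v_0,\dots,v_p)\tr$ and put $\delta_j=n^{-(2a+1)(p+1-j)}$. Suppose $\max_t|x_t|\le n^a$. If $|v_j|<\delta_j$ for all $0\le j\le p$, then the linear form is at least $1/2$ in modulus.

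Otherwise let $j$ be the first index with $|v_j|\ge\delta_j$. The terms $v_ix_{t-i}$ with $i<j$ add up to at most $p\delta_jn^{-a-1}$ in modulus. So if the form is at most $\delta_0n^{-a-1}$ in modulus, then $x_{t-j}$ lies within $(p+1)n^{-a-1}$ of a point determined by earlier values. Let $\Xi$ count the times $t-j>\lceil\log n\rceil$ at which this last event occurs. Then
\[
E\exp(\Xi)\le\prod_{i=1}^n(1+2/i)\le(n+2)^2 ,
\]
and so $P(\Xi>K\log n)\le(n+2)^2n^{-K}$. Take a union bound over a net of the unit sphere with mesh $\delta_0n^{-2a-2}$, which has polynomially many points, and choose $K$ large. Rounding $v$ to the net changes the form by less than $\delta_0n^{-a-1}/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{And55} Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

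\bibitem[Barber and Janson(2022)]{Bar22} Barber, R.~F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.

\bibitem[Basawa et~al.(1991)]{Bas91} Basawa, I.~V., Mallik, A.~K., McCormick, W.~P., Reeves, J.~H. and Taylor, R.~L. (1991). Bootstrapping unstable first-order autoregressive processes. \emph{Ann. Statist.} 19, 1098--1101.

\bibitem[Bhaduri et~al.(2025)]{Bha25} Bhaduri, R., Bhattacharyya, A., Barber, R.~F. and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.

\bibitem[Bickel(1982)]{Bic82} Bickel, P.~J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

\bibitem[Caner and Hansen(2001)]{Can01} Caner, M. and Hansen, B.~E. (2001). Threshold autoregression with a unit root. \emph{Econometrica} 69, 1555--1596.

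\bibitem[Chan(1990)]{Cha90} Chan, K.~S. (1990). Testing for threshold autoregression. \emph{Ann. Statist.} 18, 1886--1894.

\bibitem[Chan(1997)]{Cha97} Chan, K.~S. (1997). On the validity of the method of surrogate data. \emph{Fields Inst. Commun.} 11, 77--97.

\bibitem[Chan et~al.(2020)]{Cha20} Chan, K.~S., Giannerini, S., Goracci, G. and Tong, H. (2020). Testing for threshold regulation in presence of measurement error with an application to the PPP hypothesis. arXiv:2002.09968.

\bibitem[Chen and Stengos(2026)]{Che26} Chen, C. and Stengos, T. (2026). Threshold regression with a nearly integrated threshold variable. arXiv:2610.39871.

\bibitem[Dufour(2006)]{Duf06} Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. \emph{J. Econometrics} 133, 443--477.

\bibitem[Giannerini et~al.(2022)]{GGR22} Giannerini, S., Goracci, G. and Rahbek, A. (2022). The validity of bootstrap testing in the threshold framework. arXiv:2201.00028.

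\bibitem[H\'ajek(1961)]{Haj61} H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 506--523.

\bibitem[Hansen(1996)]{Han96} Hansen, B.~E. (1996). Inference when a nuisance parameter is not identified under the null hypothesis. \emph{Econometrica} 64, 413--430.

\bibitem[Harvey and Leybourne(2007)]{Har07} Harvey, D.~I. and Leybourne, S.~J. (2007). Testing for time series linearity. \emph{Econom. J.} 10, 149--165.

\bibitem[Hoeffding(1963)]{Hoe63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Holberg and Ditlevsen(2023)]{Hol23} Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.

\bibitem[Jeganathan(1995)]{Jeg95} Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. \emph{Econometric Theory} 11, 818--887.

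\bibitem[Kreiss(1987)]{Kre87} Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.

\bibitem[Mikusheva(2007)]{Mik07} Mikusheva, A. (2007). Uniform inference in autoregressive models. \emph{Econometrica} 75, 1411--1452.

\bibitem[Pollard(2002)]{Pol02} Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.

\bibitem[Schreiber(1998)]{Sch98} Schreiber, T. (1998). Constrained randomization of time series data. \emph{Phys. Rev. Lett.} 80, 2105--2108.

\bibitem[Simchowitz et~al.(2018)]{Sim18} Simchowitz, M., Mania, H., Tu, S., Jordan, M.~I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proc. Mach. Learn. Res.} 75, 439--473.

\bibitem[Stam(1959)]{Sta59} Stam, A.~J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.

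\bibitem[Theiler and Prichard(1996)]{The96} Theiler, J. and Prichard, D. (1996). Constrained-realization Monte-Carlo method for hypothesis testing. \emph{Physica D} 94, 221--235.

\bibitem[Tong(1990)]{Ton90} Tong, H. (1990). \emph{Non-linear Time Series: A Dynamical System Approach}. Oxford University Press.

\bibitem[Tsirelson(1975)]{Tsi75} Tsirelson, B.~S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.

\bibitem[Xie and Huang(2025)]{Xie25} Xie, J. and Huang, D. (2025). A generalized framework for approximate co-sufficient sampling. arXiv:2506.12334.

\bibitem[Zhu and Barber(2023)]{Zhu23} Zhu, W. and Barber, R.~F. (2023). Approximate co-sufficient sampling with regularization. arXiv:2309.08063.

\end{thebibliography}

\end{document}
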